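# On the Approximate Optimality of Prefixed Noisy Network Coding for the Fast-Fading Relay-Eavesdropper Channel without Transmitter CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian relay-eavesdropper channel with a full-duplex relay, any numbers of antennas, and an arbitrary strength on each antenna-to-antenna link. The links fade independently of each other and from symbol to symbol, with bounded densities and second moments. The source has no channel state information (CSI), the relay knows its incoming links, and the destination and eavesdropper know all links. We determine the secrecy capacity to within $O(\log\log \mathrm{SNR})$ bits, uniformly in the link strengths, as the value of an explicit linear program. Noisy network coding attains this value once it is combined with channel prefixing, time sharing, and a relay quantizer that discards part of the artificial noise. The converse holds for all codes. We obtain closed forms for single-antenna nodes and for a class of multi-antenna channels with an out-of-band relay link. In that class a secret bit can require several relay bits, although the relay is never overheard.

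## I. Introduction

A trusted relay can protect a wireless transmission in two ways. It can forward what it hears, which helps the destination, and it can send noise, which hurts an eavesdropper. These uses compete for the same signal space, and the basic question of secure relaying is how to combine them.

The secrecy capacity of a single link was found by Wyner [1] and by Csiszár and Körner [2]. Lai and El Gamal [3] added a relay and proposed decode-forward, compress-forward and noise-forwarding schemes. Tang et al. [4] treated the *deaf* relay, which only interferes. Xu, Ding, Dai and Leung [5] combined that scheme with noisy network coding (NNC) [6] and showed that forwarding improves its rate. They gave no matching converse, and they set channel prefixing aside as too difficult to evaluate. Other inner bounds appear in [7], [8], and capacity results for special orthogonal and parallel channels in [9], [10].

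More is known at high SNR for deaf helpers [11]–[14] and for relays fed by private links [15]. Those results assume that the transmitters know at least the legitimate gains exactly. Without such knowledge, the main converse tool is the aligned image sets method of Davoodi and Jafar [16], [17], which has been applied to secrecy in one-hop networks, for example in [18]. We know of no earlier approximation of the secrecy capacity in this setting for a listening relay and general link strengths.

This paper gives such an approximation under independent fast fading with receiver CSI. The central issue is the dummy randomness that protects the message. In [5] the destination decodes all of it, so the relay spends rate on data of no value to the destination. One might hope that the relay could forward only its share of the secret. We determine how far this is possible. Artificial noise that the destination does not resolve in its own signal can be removed at the relay by a symbol-by-symbol operation, without any decoding. The remaining noise has to be decoded by the destination, whatever code is used. These two facts lead to bounds that agree within $O(\log\log\mathrm{SNR})$ bits.

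Consequently the rate expression of [5] is approximately optimal for this model once prefixing and time sharing are included. Without prefixing it can be zero while the capacity is unbounded. For single-antenna nodes we also find exactly which link strengths make listening useful at this level of accuracy.

Several tools are borrowed. The collision estimate in Lemma 2 is that of [16], [17], and its form as a minimum over scales resembles the dimension profiles of [19]. We use Egerváry's matching theorem and Edmonds' greedy construction [20]. The relay quantizer adapts Ruzsa's covering argument [21].

Section II defines the channel. Section III presents the main theorem and a multi-antenna special case. Section IV treats single-antenna nodes, and Section V concludes. All proofs are in the appendices. Logarithms are binary and $x^+=\max(x,0)$. Inequalities between vectors, and the maximum $\vee$ and minimum $\wedge$, are coordinatewise.

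## II. The Fading Relay-Eavesdropper Channel

The source and the relay have disjoint sets $\mathcal K_s$ and $\mathcal K_r$ of transmit antennas, with union $\mathcal K$. The relay, destination and eavesdropper have disjoint sets $\mathcal R,\mathcal D,\mathcal E$ of receive antennas. At time $i$, antenna $j$ receives

$$Y_j(i)=\sum_{k\in\mathcal K}2^{a_{jk}}G_{jk}(i)X_k(i)+Z_j(i).\tag{1}$$

All variables are real, and each input satisfies $\frac1n\sum_{i=1}^n\mathbb E X_k(i)^2\le1$. The exponents $a_{jk}\in\mathbb Z\cup\{-\infty\}$ are at most an integer $L\ge2$. The relay does not hear itself, so $a_{jk}=-\infty$ on $\mathcal R\times\mathcal K_r$.

The noises are standard Gaussian. All noises and fading coefficients are mutually independent. The law of $G_{jk}(i)$ does not depend on $i$, and its density and second moment are at most a constant $\kappa\ge1$. This includes Gaussian fading and uniform perturbations of a nominal matrix. Non-integer exponents can be absorbed into $G_{jk}$ by enlarging $\kappa$. Throughout, constants in $O(\cdot)$ depend only on $\kappa$ and the numbers of antennas.

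Write $X=(X_s,X_r)$ for the inputs, $Y_R,Y_D,Y_E$ for the outputs, and $G=(G_R,G_D,G_E)$ for the coefficients, over the whole block. The source maps a uniform message $W\in\{1,\dots,\lceil2^{nR}\rceil\}$ stochastically to $X_s$. The relay input at time $i$ is a function of the past of $(Y_R,G_R)$ and of independent private randomness $\Omega$. The destination decodes from $(Y_D,G)$.

A rate $R$ is achievable if the error probability and $\frac1nI(W;Y_E,G)$ can both be made to vanish as $n\to\infty$. The secrecy capacity $C$ is the supremum of such rates.

## III. The Approximate Secrecy Capacity

### A. Main result

A *cut* is a vector $t=(t_s,t_r)\in\{0,\dots,L\}^{\mathcal K}$. It separates the first $t_k$ binary digits of each input from the later ones. The later digits reach antenna $j$ at level

$$c_j(t)=\max_k\,(a_{jk}-t_k)^+.$$

Let $J$ be a set of receive antennas and $u\in\{0,\dots,L\}^J$ a vector of *floors*. Define $\mu_J(t,u)$ as the maximum weight of a matching between $J$ and $\mathcal K$, with weights $(a_{jk}-t_k-u_j)^+$. Define $\mu^s_J(t,u)$ in the same way with $\mathcal K_s$ in place of $\mathcal K$. Put $\phi(t)=\mu_{\mathcal E}(t,0)$.

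A *mode* consists of two cuts $p\le v$ and a vector $w\in\{0,\dots,L\}^{\mathcal K_s}$ with $w\ge v_s$. Its floors are $u_j=c_j(v)$ for $j\in\mathcal D$ and $u_j=c_j(w)$ for $j\in\mathcal R$. The latter involve only source coordinates. For each mode set

$$A=\mu^s_{\mathcal D\cup\mathcal R}(p,u),\qquad B=\mu_{\mathcal D}(p,u),\qquad \Lambda(t)=\phi(p)-\phi(t),$$

and

$$\begin{aligned}F_1&=A-\Lambda(w,p_r),\\ F_2&=B-\Lambda(v),\\ F_3&=\tfrac12\left[A+B-\Lambda(v_s,p_r)-\Lambda(w,v_r)\right].\end{aligned}$$

Finally, let

$$F=\max_\pi\ \min\{\mathbb E_\pi F_1,\ \mathbb E_\pi F_2,\ \mathbb E_\pi F_3\},\tag{2}$$

where $\pi$ ranges over distributions on the finite set of modes.

**Theorem 1.** *For every channel of Section II,*

$$|C-F|=O(\log L).$$

*The lower bound is achieved by NNC with channel prefixing, time sharing and an outer wiretap code. The upper bound holds even if the relay knows the whole of $(Y_R,G_R)$ before it transmits.*

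*Proof:* See Appendix A.

In the scheme, $p$ is a power back-off and $v$ is the depth to which the destination resolves the inputs. The vector $w$ is the depth to which the relay listens to the source. The quantities $A$ and $B$ measure the flow out of the source and into the destination above the corresponding floors. The quantity $\Lambda(t)$ is the amount of noise that must be placed above the cut $t$ to fill the eavesdropper's signal space.

Both transmitters fill a greedily chosen set of digits with noise. The relay quantizes its observation modulo the source's noise digits between $v_s$ and $w$, and forwards the result by NNC.

**Remark 1.** Expression (2) is a linear program. Suppose that $a_{jk}=\lfloor\alpha_{jk}L\rfloor$ for fixed $\alpha_{jk}\le1$, so that $L=\frac12\log\mathrm{SNR}$. The functions $F_1,F_2,F_3$ are homogeneous and Lipschitz in the exponents and cuts. Hence $C/L$ converges to (2) evaluated with exponents $\alpha_{jk}$ and real cuts in $[0,1]$. This gives the secure generalized degrees of freedom exactly.

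**Remark 2.** The rate in [5, Theorem 1] is $(R_D-R_E)^+$, maximized over independent inputs, a test channel $\hat Y$, and $R_2\ge I(\hat Y;Y_R|X_r)$. Here, for $J\in\{D,E\}$,

$$R_J=\max\Big\{I(X_s;Y_J),\ \min\big[I(X_s;\hat Y,Y_J|X_r),\ I(X;Y_J)+I(\hat Y;X_s,Y_J|X_r)-R_2\big]\Big\},$$

and each output includes its receiver's CSI. At the smallest allowed $R_2$, the rate $R_D$ is at least the NNC rate, and $R_E\le I(X;Y_E)$. Appendix A therefore shows that this expression reaches $F-O(\log L)$ on our prefixed channel with time sharing. The relay's own prefix noise counts there as part of its observation. Our proof does not depend on the theorem of [5].

### B. A special case: an out-of-band relay link

Let the source have at least $m_R+m_D$ antennas. Each is heard with exponent $L$ by all $m_R$ relay antennas, all $m_E$ eavesdropper antennas, and $m_D$ destination antennas. The relay is heard only by additional destination antennas, which do not hear the source. Let $C_0$ be the maximum matching weight of the numbers $a_{jk}^+$ on this separate link. For a single-antenna link, $C_0$ is its exponent, that is, its approximate capacity.

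**Theorem 2.** *If $\max(m_R,m_D)\le m_E<m_R+m_D$, this channel has*

$$C=(m_R+m_D-m_E)\min\Big\{L,\frac{C_0}{m_R}\Big\}+O(\log L).$$

*Proof:* See Appendix C.

**Remark 3.** Until the rate saturates, each secret bit costs $m_R/(m_R+m_D-m_E)$ bits on a link that the eavesdropper cannot hear. The cost is two bits when $(m_R,m_D,m_E)=(2,1,2)$. This is the overhead of forwarding the dummy message as in [5]. Theorem 2 shows that no code avoids it.

## IV. The Single-Antenna Channel

### A. Approximate secrecy capacity

Suppose that all five antenna sets are singletons. Denote the exponents by $a_{sd},a_{sr},a_{se},a_{rd},a_{re}$, with the transmitter written first. Replacing each by its positive part does not change $F$, so we take them to be nonnegative. Define

$$\eta=\min(a_{se},a_{re}),\qquad \sigma=(a_{sd}-a_{se}+\eta)^+,\qquad \tau=(a_{rd}-a_{re}+\eta)^+,$$

$$\lambda_1=\big(\max(a_{sd},a_{sr})-a_{se}+\eta\big)^+,\qquad \lambda_2=\max(\sigma,\tau).$$

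These describe the links after one transmitter backs off until both are equally strong at the eavesdropper.

**Theorem 3.** *For the single-antenna channel of Section II, $C=F+O(\log L)$ with*

$$F=\min\Big\{\lambda_1,\ \ \lambda_2-\min(\sigma,\tau,\eta),\ \ \tfrac12\big[\lambda_1+\lambda_2-\min(\lambda_1,\tau,\eta)\big]\Big\}.\tag{3}$$

*This exceeds the value of $F$ for a deaf relay if and only if $\lambda_1>\sigma$ and $\tau>\sigma+\min(\sigma,\eta)$.*

*Proof:* See Appendix C.

**Remark 4.** Prefixing cannot be omitted. Remove the direct link, and give the other four links exponent $L$ and a common fading law. Then $C=L/2+O(\log L)$. For the physical inputs, however,

$$I(X;Y_D|G)=I(X_r;Y_E|X_s,G)\le I(X;Y_E|G).$$

Moreover, $Y_D$ is independent of $(X_s,\hat Y)$ given $(X_r,G)$. Each term of $R_D$ in Remark 2 is thus at most the corresponding term of $R_E$. The unprefixed rate is zero for every input distribution and test channel.

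### B. Numerical example

Take $a_{sr}=a_{se}=a_{re}=\ell$, $a_{sd}=\ell/2$ and $a_{rd}=b\ell$. Theorem 3 gives the following limits of $C/\ell$ as $\ell\to\infty$.

| $b$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| No relay | $0$ | $0$ | $0$ | $0$ | $0$ |
| Deaf relay | $1/2$ | $0$ | $1/2$ | $1/2$ | $1/2$ |
| Listening relay | $1/2$ | $0$ | $1/2$ | $3/4$ | $1$ |

For $b>1$, listening beats every scheme available to a deaf relay.

## V. Conclusion

We have determined the secrecy capacity of the fast-fading relay-eavesdropper channel with receiver CSI to within $O(\log\log\mathrm{SNR})$ bits, for all antenna numbers and link strengths. At this accuracy prefixed NNC is optimal, and neither decoding nor lookahead at the relay adds anything. We have not determined whether a refined formula has a constant gap. The converse uses the transmitters' uncertainty about the fading, so it does not cover fixed gains known to all nodes. Networks with several relays are also left open.

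## Appendix A: Proof of Theorem 1

### A. Preliminaries

Egerváry's theorem [20, Chapter 17] states that, for nonnegative integer weights $b_{jk}$, the maximum matching weight equals the minimum of $\sum_k x_k+\sum_j y_j$ over nonnegative integers with $x_k+y_j\ge b_{jk}$. Substituting $t'=t+x$ gives

$$\mu_J(t,u)=\min_{t'\ge t}\Big\{\sum_k(t'_k-t_k)+\sum_{j\in J}(c_j(t')-u_j)^+\Big\}.\tag{4}$$

The minimum can be restricted to cuts because $a_{jk}\le L$. Write $c_J=\sum_{j\in J}c_j$. Then (4) gives $\phi\le c_{\mathcal E}$.

We write $f\lesssim g$ for $f\le g+O(n\log L)$. **Except in Lemma 2 and its proof, all entropies and mutual informations are conditioned on $G$.**

An *array* is a random sequence of $n$ cuts or floor vectors, which may depend on any of the variables. Its entropy is $O(n\log L)$. Adding an array to an entropy or to its conditioning therefore does not affect a relation $\lesssim$. For a function $f$ of cuts, put $\mathsf Ef(t)=\sum_i\mathbb Ef(t(i))$, and likewise for floors and modes.

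Let $[x]_0=0$ and $[x]_\ell=2^{-\ell}\lfloor2^\ell x\rfloor$ for $\ell\ge1$. For arrays $t$ and $u$, define

$$X[t]=\Big(t,\ \big([X_k(i)]_{t_k(i)}\big)_{k,i}\Big),\qquad Y_J\langle u\rangle=\Big(u,\ \big(\lfloor2^{-u_j(i)}Y_j(i)\rfloor\big)_{j\in J,\,i}\Big).$$

If $t'\le t$, then $X[t']$ is a function of $X[t]$ and $t'$.

Let $Y^s$ be the output (1) with the relay's terms deleted and the same noise, so that $Y^s_R=Y_R$. This is again a channel of the form (1), with input $X_s$. The following lemmas apply to any such channel and are proved in Appendix B.

**Lemma 1.** *For all arrays $t$ and $u$:*

(a) $H(Y_J\langle u\rangle\mid X[t])\lesssim\mathsf E\mu_J(t,u)$;

(b) $h(Y_J\mid Y_J\langle u\rangle)\le\mathsf E\sum_{j\in J}u_j$;

(c) $h(Y_J\mid X[t])\lesssim\mathsf E\mu_J(t,0)$.

**Lemma 2.** *Let $Q$ be a random element with $I(X,Q;G_J,Z_J)\lesssim0$. There is an array $t$, which is a function of $(X,Q)$, such that*

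$$h(Y_J\mid G_J,Q)\gtrsim H(X[t]\mid Q)+\mathsf Ec_J(t).$$

### B. Achievability

Fix a mode. Until the codes are introduced, we consider one channel use, so $n=1$.

**Signal generation.** Antenna $k$ sends

$$X_k=\sum_{p_k<\ell\le L}b_{k\ell}2^{-\ell},\qquad b_{k\ell}\in\{0,1\}.$$

This meets the power constraint. We now choose which digits carry noise.

The function $\phi$ is nonincreasing and submodular:

$$\phi(t\vee t')+\phi(t\wedge t')\le\phi(t)+\phi(t').$$

Indeed, each $c_j$ is submodular, since its value at $t\wedge t'$ is the larger of $c_j(t),c_j(t')$ and its value at $t\vee t'$ is at most the smaller. Taking the maximum and minimum of two minimizers in (4) transfers this property to $\phi$. As a function of one coordinate $t_k$, the matching weight $\phi$ has the form $\max(x,y-t_k)$.

Consider the chain

$$(L,\dots,L)\ \ge\ (w,v_r)\ \ge\ z\ \ge\ (v_s,p_r)\ \ge\ p,$$

where $z=v$ in *variant I* and $z=(w,p_r)$ in *variant II*. In each of its four stages, lower the coordinates one after another, in unit steps. The step that lowers coordinate $k$ from $\ell$ to $\ell-1$ increases $\phi$ by $0$ or $1$. In the second case call the digit $(k,\ell)$ *essential*. By the one-coordinate form of $\phi$, the essential digits of one antenna in one stage are consecutive.

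Let $\nu(t)$ count the essential digits with $\ell\le t_k$. For $t\ge p$ we claim that

$$\nu(t)\ge\phi(p)-\phi(t).\tag{5}$$

As $y$ descends the chain, $\phi(y\wedge t)$ rises from $\phi(t)$ to $\phi(p)$. It changes only at steps with $\ell\le t_k$. At such a step, submodularity bounds its increase by that of $\phi(y)$. Summing proves (5).

The *noise digits* are the essential digits and all digits deeper than $(w,v_r)$. The others are the *code digits* $V=(V_s,V_r)$. We name three groups of essential digits:

- $D_s$: the $d_s$ essential source digits with $\ell\le v_k$;
- $N$: the $d_N$ essential source digits with $v_k<\ell\le w_k$;
- $D_r$: the $d_r$ essential relay digits with $\ell\le v_k$.

By construction, $d_s=\Lambda(v_s,p_r)$ and $d_s+d_N+d_r=\Lambda(w,v_r)$. Also $d_s+d_r=\Lambda(v)$ in variant I, and $d_s+d_N=\Lambda(w,p_r)$ in variant II. Put

$$\alpha=A-d_s-d_N,\qquad\beta=B-d_s-d_r.$$

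Then

$$\alpha+\beta=2F_3,\qquad \beta=F_2\ \text{in variant I},\qquad\alpha=F_1\ \text{in variant II}.\tag{6}$$

**Encoding.** At every channel use, each transmitter draws its noise digits afresh, uniformly and independently. This defines a prefixed channel with input $V$. A bar on an output denotes its quantization at the floors of the mode. In particular, $\bar Y_R\in\mathbb Z^{\mathcal R}$.

The digits of $N$ belong to a single stage. On each antenna $k$ that has $\delta_k\ge1$ of them, they contribute $2^{-\ell_k}m_k$, for a fixed $\ell_k$ and an integer $0\le m_k<2^{\delta_k}$. For an arbitrary integer vector $m$ indexed by these antennas, let

$$(\Gamma m)_j=\sum_k2^{a_{jk}-u_j-\ell_k}G_{jk}m_k,\qquad j\in\mathcal R.$$

Define

$$d(y,y')=\min_m\ \max\Big\{\max_k2^{-\delta_k}|m_k|,\ \|y-y'-\Gamma m\|_\infty\Big\}.$$

This is a metric on $\mathbb R^{\mathcal R}$ that depends only on $G_R$. Run through $\mathbb Z^{\mathcal R}$ in a fixed order, and keep a point if its distance from all points kept earlier exceeds $1$. The relay maps $\bar Y_R$ to the first kept point $\hat Y$ within distance $1$. We claim that

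$$H(\bar Y_R\mid\hat Y)\le d_N+O(1),\qquad H(\hat Y\mid V_s,D_s)=O(1).\tag{7}$$

The first bound holds because a unit ball contains $O(2^{d_N})$ integer points.

For the second, consider a ball of radius $r\ge1$ with center $y_0$. Each point in it can be written as $y_0+\Gamma m+e$, where the vector $((2^{-\delta_k}m_k)_k,e)$ lies in a cube of side $2r$. Two points whose vectors lie in a common unit cube have distance at most $1$. The ball therefore contains $O(r^{|\mathcal K_s|+|\mathcal R|})$ kept points.

Now let $y_0$ be the contribution of $(V_s,D_s)$ to $(2^{-u_j}Y_j)_{j\in\mathcal R}$. Since $u_j=c_j(w)$, we have $\bar Y_R=y_0+\Gamma m+e$, where $m$ represents $N$ and $\mathbb E\|e\|_\infty=O(1)$. Thus $d(\hat Y,y_0)\le r:=\lceil2+\|e\|_\infty\rceil$. The integer $r$ has bounded mean, and so

$$H(\hat Y\mid V_s,D_s)\le H(r)+O(1+\mathbb E\log r)=O(1).$$

**Decoding.** Let the code digits be uniform and independent. We first show that

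$$H(\bar Y_D)\gtrsim B,\qquad H(\bar Y^s_D,\bar Y_R)\gtrsim A.\tag{8}$$

Let $Y'_D$ be the destination output with exponents $a_{jk}-u_j$ and the same fading and noise. Then $|Y'_j-\bar Y_j|\le1+|Z_j|$, so $h(Y'_D)\lesssim H(\bar Y_D)$. Apply Lemma 2 to $Y'_D$ with constant $Q$. A value of $X[t]$ has probability at most $2^{-\sum_k(t_k-p_k)^+}$. Therefore

$$h(Y'_D)\gtrsim\mathbb E\Big[\sum_k(t_k-p_k)^++\sum_{j\in\mathcal D}(c_j(t)-u_j)^+\Big]\ge B,$$

where the last step is (4) with $t'=t\vee p$. The same argument for $Y^s$ on $\mathcal D\cup\mathcal R$ gives the second bound.

We use NNC in the following form [6, Theorem 1]. A discrete memoryless relay channel with independent inputs $V_s,V_r$, relay output $Y^*$ and destination output $Y$ supports all rates below

$$\min\{I(V_s;Y^*,Y|V_r),\ \ I(V;Y)-H(Y^*|V,Y)\}.\tag{9}$$

Both terms may be averaged over a time-sharing variable, whose sequence is a fixed part of the code.

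Take $Y^*=(\hat Y,D_r)$, which the relay knows, and $Y=(Y_D,G)$. The integer vector $\hat Y$ has finite mean absolute value and hence finite entropy. So (9) extends to these outputs by truncating $\hat Y$ and quantizing $Y$.

For the first term, note that $(V_r,D_r)$ determines $X_r[v_r]$. The remaining relay digits arrive below the destination's floors, so $H(\bar Y^s_D|Y_D,V_r,D_r)=O(1)$. Also, $(V_s,D_s)$ determines $X_s[v_s]$, so Lemma 1(a) gives $H(\bar Y^s_D|V_s,D_s)\lesssim0$. Using the independence of the relay's digits, and then (7) and (8), we get

$$\begin{aligned}I(V_s;\hat Y,D_r,Y_D|V_r)&\ge I(V_s,D_s;\hat Y,Y_D|V_r,D_r)-d_s\\&\gtrsim I(V_s,D_s;\hat Y,\bar Y^s_D)-d_s\\&\gtrsim H(\hat Y,\bar Y^s_D)-d_s\\&\gtrsim H(\bar Y_R,\bar Y^s_D)-d_N-d_s\ \gtrsim\ \alpha.\end{aligned}$$

For the second term, (7) gives

$$H(\hat Y,D_r|V,Y_D)\lesssim H(D_s,D_r|V,Y_D)=d_s+d_r-I(D_s,D_r;Y_D|V).$$

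The triple $(V,D_s,D_r)$ determines $X[v]$, and $H(\bar Y_D|X[v])\lesssim0$. Hence

$$I(V;Y_D)-H(\hat Y,D_r|V,Y_D)\gtrsim I(V,D_s,D_r;Y_D)-d_s-d_r\gtrsim H(\bar Y_D)-d_s-d_r\gtrsim\beta.$$

Now average over an optimal $\pi$ in (2). The interval $[F,\ 2\mathbb EF_3-F]$ is nonempty. By (6), $\mathbb E\alpha$ is at least its left endpoint in variant II and at most its right endpoint in variant I. Some mixture of the variants therefore puts $\mathbb E\alpha$ in this interval. Then $\mathbb E\alpha\ge F$ and $\mathbb E\beta\ge F$, so NNC is reliable at rate $F-O(\log L)$.

**Equivocation computation.** Fix a mode, a variant, and a value $v^\circ$ of the code digits. Given $V=v^\circ$, a value of $X[t]$ has probability at most $2^{-\nu(t)}$. We have $\nu(t)=\nu(t\vee p)$ and $c_{\mathcal E}(t)\ge\phi(t\vee p)$. Lemma 2 and (5) thus give

$$h(Y_E|V=v^\circ)\gtrsim\mathbb E[\nu(t)+c_{\mathcal E}(t)]\ge\phi(p).$$

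Since $X[p]$ is constant, Lemma 1(c) gives $h(Y_E)\lesssim\phi(p)$. Consequently

$$I(V;Y_E)=O(\log L)\quad\text{for every law of }V\text{ independent of }G.\tag{10}$$

Take an NNC code of total length $n$, with message $M$ and estimate $\hat M$. The prefixed channel is memoryless, and $V(i)$ is determined by $M$ and past relay outputs. Given $V(i)$, the pair $(Y_E(i),G(i))$ is independent of $M$ and of the past. The chain rule and (10) give $I(M;Y_E,G)=O(n\log L)$.

Independent uses of this code form a memoryless wiretap channel with finite input $M$, legitimate output $\hat M$, and eavesdropper output $(Y_E,G)$. Such a channel supports all secrecy rates below $I(M;\hat M)-I(M;Y_E,G)$ per use [2], [22]. By Fano's inequality, $C\ge F-O(\log L)$.

### C. Converse

Let $R$ be achievable. For large $n$ there is a code with $H(W|Y_D)\le n$ and $I(W;Y_E)\le n$. About the relay we use only that $X_r$ is a function of $(Y_R,G_R,\Omega)$.

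The next lemma, proved in Appendix B, finds a floor for each legitimate receiver. Above the floor the receiver resolves the inputs, given suitable side information. Below it the receiver learns nothing more about them or about the message.

**Lemma 3.** *Let $(J,X^*)$ be $(\mathcal D,X)$ or $(\mathcal R,X_s)$. For every array $t_0$ there is an array $t\ge t_0$ with the following property. If $u_j=c_j(t)$ and $\bar Y_J=Y_J\langle u\rangle$, then*

(a) $H(X^*[t]\mid\bar Y_J,W,X^*[t_0])\lesssim0$;

(b) $I(W,X^*[t];Y_J\mid\bar Y_J)\lesssim0$.

We extract a mode from the code by considering the three receivers in turn.

*1) The eavesdropper.* Lemma 2 with $J=\mathcal E$ and $Q=(G_R,G_D)$ gives an array $p$ with

$$h(Y_E)\gtrsim H(X[p])+\mathsf E\phi(p).$$

For any array $t$, secrecy and Lemma 1(c) give

$$h(Y_E)\lesssim h(Y_E|W)\lesssim H(X[t]\mid W)+\mathsf E\phi(t).$$

Therefore, for every array $t$,

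$$H(W,X[t])\gtrsim nR+H(X[p])+\mathsf E\Lambda(t).\tag{11}$$

*2) The destination.* Apply Lemma 3 with $J=\mathcal D$ and $t_0=p$, and call the resulting array $v$. Part (b) and reliability imply $H(W|\bar Y_D)\lesssim0$. Together with part (a), this gives

$$H(W,X[v]\mid\bar Y_D,X[p])\lesssim0.\tag{12}$$

By Lemma 1(a),

$$H(W,X[v])\lesssim H(X[p])+\mathsf EB.\tag{13}$$

*3) The relay.* Apply Lemma 3 with $J=\mathcal R$ and $t_0=v_s$, and call the resulting array $w$. Each $(p(i),v(i),w(i))$ is now a mode. Let $\bar Y^s_D$ be $Y^s_D$ quantized at the destination's floors, and put

$$T=X_s[w],\qquad S=(X_s[p_s],\bar Y^s_D,\bar Y_R).$$

We show that $S$ alone nearly determines $(W,T)$.

Suppose first that $X_r$ is also given. Then $X[p]$ is known up to an array. The difference $Y_D-Y^s_D$ is known, so $\bar Y_D$ is known up to one bit per entry. By (12) we recover $(W,X[v])$, and by Lemma 3(a) at the relay we then recover $T$. Hence

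$$H(W,T\mid S,X_r)\lesssim0.\tag{14}$$

Next we remove $X_r$. Since $w\ge v_s\ge p_s$, Lemma 1(a) gives $H(S|T)\lesssim0$. Therefore

$$\begin{aligned}I(W,T;X_r|S)&\le I(W,T,S;Y_R,\Omega\mid\bar Y_R)\\&\lesssim I(W,T;Y_R|\bar Y_R)+I(W,T;\Omega|Y_R,\bar Y_R).\end{aligned}$$

The first term is $\lesssim0$ by Lemma 3(b). The second is at most $I(W,X_s,Y_R,w;\Omega)\le H(w)\lesssim0$, because $\Omega$ is independent of $(W,X_s,Y_R,G)$. With (14), this proves $H(W,T|S)\lesssim0$. Applying Lemma 1(a) to $Y^s$, we obtain

$$H(W,X[(w,p_r)])\lesssim H(X[p])+H(\bar Y^s_D,\bar Y_R\mid X_s[p_s])\lesssim H(X[p])+\mathsf EA.\tag{15}$$

*4) Combining the bounds.* Comparing (11) with (15) gives $nR\lesssim\mathsf EF_1$. Comparing it with (13) gives $nR\lesssim\mathsf EF_2$.

The minimum and maximum of the cuts $(w,p_r)$ and $v$ are $(v_s,p_r)$ and $(w,v_r)$. Submodularity of entropy, applied conditionally on the arrays, gives

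$$H(W,X[(v_s,p_r)])+H(W,X[(w,v_r)])\lesssim H(W,X[(w,p_r)])+H(W,X[v]).$$

Use (11) on the left, and (13) and (15) on the right. The result is $nR\lesssim\mathsf EF_3$.

Let $\pi$ be the law of the mode at a uniformly random time. The three bounds give $R\le F+O(\log L)$. ∎

## Appendix B: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Let $K$ be an integer variable, and let $\lambda\ge1$ be a function of the conditioning. Comparison with the law proportional to $2^{-|K|/\lambda}$ gives

$$H(K\mid\cdot)\le\mathbb E\big[\log\lambda+|K|/\lambda\big]+2.\tag{16}$$

At each time choose $t'\ge t$ attaining (4), and condition on $t,t',u$. We have $|x-[x]_\ell|\le2^{-\ell}(1+|x|)$ for all $\ell\ge0$. Hence the integer $2^{t'_k}([X_k]_{t'_k}-[X_k]_{t_k})$ has magnitude at most $2^{t'_k-t_k}(2+2|X_k|)$. By (16) and the power constraint,

$$H(X[t']\mid X[t])\lesssim\mathsf E\sum_k(t'_k-t_k).$$

Given $X[t']$ and $G$, the output $Y_j(i)$ differs from a known number by at most $2^{c_j(t'(i))}\xi_j(i)$, where

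$$\xi_j(i)=|Z_j(i)|+\sum_k|G_{jk}(i)|\,(1+|X_k(i)|).$$

The Cauchy–Schwarz inequality gives $\sum_i\mathbb E\xi_j(i)=O(n)$. Subtract the quantized known number from each quantized output, and use (16) with $\lambda=2^{(c_j(t')-u_j)^+}$. This yields

$$H(Y_J\langle u\rangle\mid X[t'])\lesssim\mathsf E\sum_{j\in J}(c_j(t')-u_j)^+.$$

Adding the two estimates proves (a).

Given $Y_J\langle u\rangle$, each $Y_j(i)$ lies in a known interval of length $2^{u_j(i)}$. This proves (b). Part (c) follows from (a) and (b) with $u=0$. ∎

### B. Proof of Lemma 2

Put $I_0=I(X,Q;G_J,Z_J)$. Let $P^\circ$ be the product of the laws of $(X,Q)$ and $(G_J,Z_J)$. The true joint law has relative entropy $I_0$ with respect to $P^\circ$. Let $q(y|G_J,Q)$ be the conditional density of $Y_J$ under $P^\circ$, and set

$$\bar q(X,Q)=\mathbb E^\circ\big[q(Y_J|G_J,Q)\mid X,Q\big].$$

Data processing and the chain rule for relative entropy give

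$$h(Y_J|G_J,Q)\ge-\mathbb E\log q(Y_J|G_J,Q)-I_0.$$

Since $\mathbb E^\circ[q/\bar q]=1$, the variational inequality for relative entropy gives $\mathbb E\log(q/\bar q)\le I_0$. Thus

$$h(Y_J|G_J,Q)\ge-\mathbb E\log\bar q(X,Q)-2I_0.\tag{17}$$

Let $X'$ be a conditionally independent copy of $X$ given $Q$, and put $\Delta=X-X'$. With $\psi$ the standard Gaussian density,

$$\bar q(X,Q)=\mathbb E_{X'}\prod_{j\in J,\,i}\mathbb E_{G,Z}\,\psi\Big(Z_j(i)+\sum_k2^{a_{jk}}G_{jk}(i)\Delta_k(i)\Big).$$

Each factor is at most $1$. Integrating over one coefficient shows that it is also at most $\kappa2^{-a_{jk}}/|\Delta_k(i)|$, for every $k$.

Let $t_k(i)$ be the largest $\ell\in\{1,\dots,L\}$ with $|\Delta_k(i)|\le2^{-\ell}$, or $0$ if there is none. If $t_k(i)<L$, then $|\Delta_k(i)|>2^{-t_k(i)-1}$. If $t_k(i)=L$, then $a_{jk}-t_k(i)\le0$. The factor is therefore at most $2\kappa\,2^{-c_j(t(i))}$.

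For a deterministic array $t$, define

$$\rho(x[t]\mid Q)=\Pr\Big\{\big|[X'_k(i)]_{t_k(i)}-[x_k(i)]_{t_k(i)}\big|\le2^{-t_k(i)}\ \text{for all }k,i\ \Big|\ Q\Big\}.$$

Given $X=x$ and $Q$, this bounds the probability that $\Delta$ produces the array $t$. Summing over arrays,

$$\bar q(X,Q)\le(2\kappa)^{n|J|}(L+1)^{n|\mathcal K|}\max_t\ \rho(X[t]\mid Q)\,2^{-\sum_ic_J(t(i))}.\tag{18}$$

From now on let $t$ be the first maximizing array, which is a function of $(X,Q)$.

In each coordinate, a quantized value has at most three neighbors, counting itself. The sum of $\rho$ over all possible values of $X[t]$, including the array, is thus at most $(3(L+1))^{n|\mathcal K|}$. Gibbs' inequality gives

$$H(X[t]\mid Q)\lesssim-\mathbb E\log\rho(X[t]\mid Q).$$

Combining this with (17) and (18) proves the lemma. ∎

### C. Proof of Lemma 3

Put $Q=(W,X^*[t_0])$, and let $G'$ be the fading at the other receivers. In both cases $(W,X^*,G')$ is independent of $(G_J,Z_J)$. The hypothesis of Lemma 2 therefore holds for $(Q,G')$, with mutual information at most the entropy of $t_0$.

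Let $t_1$ be the array given by Lemma 2. Put $t=t_1\vee t_0$ and $T=X^*[t]$. Then $T$ is a function of $(X^*[t_1],Q)$, and $c_J(t)\le c_J(t_1)$. By Lemma 2 and Lemma 1(b),

$$h(Y_J|Q)\gtrsim H(T|Q)+h(Y_J|\bar Y_J).\tag{19}$$

The choice of floors gives $\mu_J(t,u)=0$, so $H(\bar Y_J|T)\lesssim0$ by Lemma 1(a).

We have $h(Y_J|Q)\le H(\bar Y_J|Q)+h(Y_J|\bar Y_J)$. By (19), $H(T|Q)\lesssim H(\bar Y_J|Q)$. Hence

$$H(T|\bar Y_J,Q)=H(T|Q)+H(\bar Y_J|T,Q)-H(\bar Y_J|Q)\lesssim0,$$

which is (a). Similarly,

$$h(Y_J|Q)\le H(T,\bar Y_J|Q)+h(Y_J|T,Q,\bar Y_J)\lesssim H(T|Q)+h(Y_J|T,Q,\bar Y_J).$$

Comparing this with (19) gives $I(T,Q;Y_J|\bar Y_J)\lesssim0$, which implies (b). ∎

## Appendix C: Proofs of Theorems 2 and 3

By Theorem 1, it suffices in both cases to evaluate $F$.

### A. Proof of Theorem 2

For a given mode, let $x=\min_{k\in\mathcal K_s}v_k$, $y=\min_kw_k$, and $n_\ell=\#\{k\in\mathcal K_s:p_k<\ell\}$. The weight of source antenna $k$ is $(x-p_k)^+$ at an in-band destination antenna and $(y-p_k)^+$ at a relay antenna. Counting matching weights level by level gives

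$$A\le\sum_{\ell\le x}\min(m_R+m_D,n_\ell)+\sum_{x<\ell\le y}\min(m_R,n_\ell),\qquad B\le C_0+\sum_{\ell\le x}\min(m_D,n_\ell).$$

Here $\phi(t)=\sum_{\ell=1}^L\min(m_E,\#\{k\in\mathcal K_s:t_k<\ell\})$. Therefore

$$\Lambda(v)\ge\sum_{\ell\le x}\min(m_E,n_\ell),\qquad\Lambda(w,p_r)\ge\sum_{\ell\le y}\min(m_E,n_\ell).$$

Let $\theta$ count the levels $\ell\le x$ with $n_\ell>m_E$. Since $m_E\ge\max(m_R,m_D)$,

$$F_1\le(m_R+m_D-m_E)\theta,\qquad F_2\le C_0-(m_E-m_D)\theta.$$

Also $F_3=(F_1+F_2)/2$, because $\phi$ ignores the relay's coordinates.

Now take $p_r=0$ and all entries of $v$ and $w$ equal to $L$. Both bounds are attained with $\theta=L$ when $p_s=0$, and with $\theta=0$ when $p_s=(L,\dots,L)$. Hence

$$F=\max_{0\le\theta\le L}\min\{(m_R+m_D-m_E)\theta,\ C_0-(m_E-m_D)\theta\}.$$

The maximum is attained at $\theta=\min(L,C_0/m_R)$. ∎

### B. Proof of Theorem 3

*1) Balancing the eavesdropper's links.* Suppose that $\delta=a_{se}-a_{re}>0$. In any mode, replace $p_s,v_s,w$ by their maxima with $\delta$. We have $\phi(t)=\phi(t_s\vee\delta,t_r)+(\delta-t_s)^+$. So each term $\Lambda(t)$ decreases by

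$$\epsilon(t_s)=\min\{t_s-p_s,\ (\delta-p_s)^+\}.$$

No floor increases. The source's weight was at most $v_s-p_s$ at the destination and at most $w-p_s$ at the relay. These weights therefore decrease by at most $\epsilon(v_s)$ and $\epsilon(w)$, respectively. Thus $B$ loses at most $\epsilon(v_s)$ and $A$ loses at most $\epsilon(w)$. None of $F_1,F_2,F_3$ decreases.

If $a_{re}>a_{se}$, apply the same operation to $p_r$ and $v_r$, with $\epsilon$ defined from $p_r$. Then $A$ does not decrease and $B$ loses at most $\epsilon(v_r)$. The two terms $\Lambda(\cdot,v_r)$ each decrease by $\epsilon(v_r)$, and the other two are unchanged.

After shifting the affected coordinates, we may therefore assume that $a_{se}=a_{re}=\eta$, $a_{sd}=\sigma$, $a_{rd}=\tau$ and $\max(a_{sd},a_{sr})=\lambda_1$.

*2) Upper bounds.* We have $A\le\min(w,\lambda_1)$, so $F_1\le\lambda_1$. Also $B=c_{\mathcal D}(p)-c_{\mathcal D}(v)$.

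For $0\le\eta'\le\min(\eta,\lambda_2)$, put $g(x)=\min(x,\eta')$. For $t\ge p$,

$$\Lambda(t)\ge g(t_s\wedge t_r)-g(p_s\wedge p_r),\qquad c_{\mathcal D}(p)\le\lambda_2-g(p_s\wedge p_r).$$

First take $\eta'=\min(\sigma,\tau,\eta)$. Then $c_{\mathcal D}(v)\ge\eta'-g(v_s\wedge v_r)$, and so $F_2\le\lambda_2-\eta'$.

Next take $\eta'=\min(\lambda_1,\tau,\eta)$. Then $c_{\mathcal D}(v)\ge\eta'-g(v_r)$ and $A\le\lambda_1-\eta'+g(w)$. Hence

$$2F_3\le\lambda_1+\lambda_2-2\eta'+g(w)+g(v_r)-g(w\wedge v_r)\le\lambda_1+\lambda_2-\eta'.$$

*3) Attainment.* The mode $p=0$, $v=(\sigma,\tau)$, $w=\lambda_1$ has zero floors and meets all three bounds with equality. This proves (3).

*4) The deaf relay.* Put $x=\lambda_2-\min(\sigma,\tau,\eta)$. A deaf relay has $\lambda_1=\sigma$, so the terms of (3) become $\sigma$, $x$ and $(\sigma+x)/2$. Their minimum is $\min(\sigma,x)$. The second term does not depend on $\lambda_1$, and the third is nondecreasing in it. Listening therefore increases $F$ exactly when $\lambda_1>\sigma$ and $x>\sigma$. The last condition is equivalent to $\tau>\sigma+\min(\sigma,\eta)$. ∎
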